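\documentclass{scrartcl}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{definition}{Definition}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{example}{Example}[section]
\newtheorem{remark}{Remark}[section]

\newcommand{\var}{\operatorname{Var}}
\newcommand{\cov}{\operatorname{Cov}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\begin{document}
\title{A short proof of the central limit theorem for Generalized Linear-Statistics of strongly mixing data}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent
Generalized linear ($GL$-) statistics are weighted combinations of empirical $U$-quantiles. Fischer, Fried and Wendler showed that they are asymptotically normal for strongly mixing data and Lipschitz kernels of any dimension. We give an elementary proof of this theorem. It rests on one first-moment bound for $U$-statistics, which we obtain by enclosing the kernel between two step functions. Coupling, chaining and invariance principles are not needed.

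\noindent
The proof also weakens the mixing rate from $\alpha(l)=O(l^{-8})$ to $\sum l\alpha(l)<\infty$ and removes all boundedness assumptions on densities. We illustrate this with a scale estimator for data with ties.

\noindent
MSC 62G30, MSC 60G10, MSC 60F05
\end{abstract}

\section{Introduction}

Generalized linear statistics ($GL$-statistics) provide a common framework for trimmed $U$-statistics, $U$-quantiles and many robust estimators of location and scale. \citet{Serf1984} introduced them and proved their asymptotic normality for independent data. Under strong mixing, bivariate kernels were treated by \citet{Wen2012}, building on \citet{Deh2010}, and kernels of arbitrary dimension by \citet{FFW}. \citet{Fis2017} carried the method over to near epoch dependent data. In this paper we give a short proof of the central limit theorem of \citet{FFW}.

We begin with the notation. Let $(X_n)_{n\in\mathbb N}$ be a strictly stationary sequence of real random variables with distribution function $F$, and let $Y_1,\ldots,Y_m$, $m\geq2$, be independent copies of $X_1$, independent of the sequence. A kernel is a symmetric measurable function on $\R^m$. For a kernel $h$ and $n\geq m$ put
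\begin{align*}
H_n(t)=\binom nm^{-1}\sum_{1\leq i_1<\ldots<i_m\leq n}1_{[h(X_{i_1},\ldots,X_{i_m})\leq t]},\qquad
H(t)=\Prob(h(Y_1,\ldots,Y_m)\leq t).
\end{align*}
For a distribution function $G$ and $0<u<1$ let $G^{-1}(u)=\inf\{t:G(t)\geq u\}$, so that $G^{-1}(u)\leq t$ if and only if $u\leq G(t)$. We write $\xi_p=H^{-1}(p)$ and $\hat\xi_p=H_n^{-1}(p)$.

\begin{definition}
Given a weight function $J$, numbers $a_1,\ldots,a_d\in\R$ and levels $p_1,\ldots,p_d\in(0,1)$, let
\begin{align*}
T(G)=\int_0^1G^{-1}(u)J(u)\,du+\sum_{i=1}^da_iG^{-1}(p_i).
\end{align*}
The estimator $T(H_n)$ of $T(H)$ is called a $GL$-statistic.
\end{definition}

\begin{example}
The choice $d=0$, $J=2\cdot1_{[1/4,3/4]}$ gives a trimmed $U$-statistic. The choice $J=0$, $d=a_1=1$, $p_1=\frac12$ gives the median of the kernel values, which for $h(x_1,x_2)=(x_1+x_2)/2$ is the Hodges-Lehmann estimator.
\end{example}

\begin{definition}
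With $\mathcal F_a^b=\sigma(X_i:a\leq i\leq b)$, the strong mixing coefficients are
\begin{align*}
\alpha(l)=\sup\left\{|\Prob(B\cap B')-\Prob(B)\Prob(B')|:k\in\mathbb N,\ B\in\mathcal F_1^k,\ B'\in\mathcal F_{k+l}^\infty\right\},\qquad l\geq0.
\end{align*}
\end{definition}

The proof of \citet{FFW} controls $\sup_t|H_n(t)-H(t)|$. It uses an invariance principle for the linear part of $H_n$. For the degenerate parts it uses an extended variation condition, a covariance inequality obtained by coupling, and a chaining argument with induction over their order.

We replace these tools by two observations. First, the remainder of a $U$-statistic after its linear part is removed is almost monotone in the kernel. It can therefore be compared with the remainders of two step kernels, at a cost that involves only the law of $(Y_1,\ldots,Y_m)$, and for step kernels the ordinary covariance inequality is enough. Second, no supremum over $t$ is needed. A bound in mean for each single $t$ handles the integral part of $T$ by Fubini's theorem and the quantiles by monotonicity.

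Several ingredients come from earlier work. The linear part is the projection of \citet{Hoeff1948}. The linearization of $T$ follows \citet{Boos1979} and \citet{Serf1984}, and the argument for quantiles is that of \citet{Gho1971}, which \citet{FFW} also use. Counting index tuples by their gaps goes back to \citet{Yosh1976}; see \citet{Arc1998} and \citet{Gir2026} for further results under absolute regularity. The use of finite partitions to exploit strong mixing underlies the coupling theorem of \citet{Brad1983}. Enclosing a kernel between simpler ones appears in the strong law of \citet{Aar1996}, and a monotone comparison of remainders in the parameter $t$ appears in \citet{Wen2012}.

Section \ref{sec:main} states the results and Section \ref{sec:app} gives an application. Section \ref{sec:prelim} contains two lemmas and the two classical facts about mixing that we quote. The proofs are completed in Section \ref{sec:proofs}.

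\section{Main Results}\label{sec:main}

Throughout the paper we assume that, for some constant $\Lambda$ and all $x,x'\in\R^m$,
\begin{equation}\label{ass}
|h(x)-h(x')|\leq\Lambda\max_j|x_j-x_j'|,\qquad \E|X_1|<\infty,\qquad \sum_{l=1}^\infty l\,\alpha(l)<\infty.\tag{A}
\end{equation}
The letter $C$ denotes constants that depend only on $m$ and the mixing coefficients. The first result is the Bahadur representation.

\begin{theorem}\label{bahad}
Assume \eqref{ass}, let $0<p<1$ and let $H$ have a derivative $h_F(\xi_p)\in(0,\infty)$ at $\xi_p$. Then
\begin{align*}
\hat\xi_p=\xi_p+\frac{H(\xi_p)-H_n(\xi_p)}{h_F(\xi_p)}+o_p(n^{-1/2}).
\end{align*}
\end{theorem}

The main theorem is the following.

\begin{theorem}\label{main}
Assume \eqref{ass} and let $H$ have a derivative $h_F(\xi_{p_i})\in(0,\infty)$ at each $\xi_{p_i}$. Let $J:\R\to\R$ be bounded, zero outside an interval $[u_0,u_1]\subset(0,1)$, and continuous almost everywhere with respect to both Lebesgue measure and $dH^{-1}$. Then
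\begin{align*}
\sqrt n\,(T(H_n)-T(H))\stackrel{\mathcal D}{\longrightarrow}N(0,\sigma^2),
\end{align*}
where
\begin{align*}
\sigma^2=m^2\Big(\var\hat A(X_1)+2\sum_{j=1}^\infty\cov\big(\hat A(X_1),\hat A(X_{j+1})\big)\Big),
\end{align*}
$\hat A(x_1)=\E A(x_1,Y_2,\ldots,Y_m)$ and, for $x\in\R^m$,
\begin{align*}
A(x)=-\int_{-\infty}^\infty\big(1_{[h(x)\leq y]}-H(y)\big)J(H(y))\,dy+\sum_{i=1}^da_i\frac{p_i-1_{[h(x)\leq\xi_{p_i}]}}{h_F(\xi_{p_i})}.
\end{align*}
Here $N(0,0)$ is the point mass at zero.
\end{theorem}

\begin{remark}
Theorems \ref{bahad} and \ref{main} contain Theorems 2.1 and 2.2 of \citet{FFW}. Their central limit theorem assumes a Lipschitz kernel, $\E|X_1|^\rho<\infty$ for some $\rho\geq1$ and $\alpha(l)=O(l^{-\delta})$ for some $\delta\geq8$, which gives \eqref{ass}. It also assumes that $H$ has a positive density $h_F$ and that the variables $h(Y_1,X_{i_2},\ldots,X_{i_k},Y_{k+1},\ldots,Y_m)$ have bounded densities. Of these density assumptions we keep only the derivative at the points $\xi_{p_i}$.

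The value $h_F(\xi_p)$ means this derivative in their paper too. Their proof uses $\sqrt n(H(\xi_p+t/\sqrt n)-p)\to t\,h_F(\xi_p)$, and for an arbitrary version of the density $\sigma^2$ would not be well defined.
\end{remark}

\subsection{$U$-statistics and $U$-processes}

For a bounded kernel $f$ let $\theta(f)=\E f(Y_1,\ldots,Y_m)$ and $\hat f(x)=\E f(x,Y_2,\ldots,Y_m)$. We define the $U$-statistic, its linear part and its remainder by
\begin{align*}
U_n(f)&=\binom nm^{-1}\sum_{1\leq i_1<\ldots<i_m\leq n}f(X_{i_1},\ldots,X_{i_m}),\\
L_n(f)&=\frac mn\sum_{i=1}^n\big(\hat f(X_i)-\theta(f)\big),\qquad R_n(f)=U_n(f)-\theta(f)-L_n(f).
\end{align*}
All three are linear in $f$. The remainder will not be decomposed further.

\begin{definition}
Let $\R$ be partitioned into $N$ nonempty Borel sets, called cells. A product of $m$ cells is called a box, and a kernel that is constant on each box is called a step kernel. For a bounded kernel $f$, the step kernels $\underline f$ and $\overline f$ are obtained by taking the infimum and the supremum of $f$ on each box.
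\end{definition}

The central estimate holds without any regularity of the kernel.

\begin{theorem}\label{remainder}
For every partition into $N$ cells and every kernel $f$ with $|f|\leq1$,
\begin{align*}
\E|R_n(f)|\leq C\frac{\sqrt N}{n}+m\,\theta(\overline f-\underline f).
\end{align*}
\end{theorem}

We apply it to the kernels $g_t=1_{[h\leq t]}$. With $W_n(t)=\sqrt n\,L_n(g_t)$ we have
\begin{equation}\label{decomp}
H_n(t)=H(t)+n^{-1/2}W_n(t)+R_n(g_t).
\end{equation}

\begin{corollary}\label{pointwise}
Under \eqref{ass} there are positive numbers $\epsilon_n=o(n^{-1/2})$ such that for all $t\in\R$
\begin{align*}
\E|R_n(g_t)|\leq\epsilon_n+m\big(H(t+\epsilon_n)-H(t-\epsilon_n)\big).
\end{align*}
\end{corollary}

\section{Application: A Scale Estimator for Data with Ties}\label{sec:app}

The scale estimator $Q=H_n^{-1}(\frac12)$ with the Lipschitz kernel $h(x_1,x_2,x_3)=\min_{i<j}|x_i-x_j|$ is due to Rousseeuw and Croux; see \citet[Example 1.2]{Fis2017}. Let $X_1$ be standard normal, with density $\varphi$ and distribution function $\Phi$. At each step, independently of the past, let the sequence repeat its last value with probability $q\in(0,1)$ and otherwise draw a new standard normal value.

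Then $h(Y_1,X_2,X_3)=0$ with probability $q$, so this variable has no density and the theorem of \citet{FFW} does not apply. However, $\alpha(l)\leq q^l$, and
\begin{align*}
H(t)=1-6\int\varphi(x)\Phi(x-t)\Phi(-x-t)\,dx,\qquad t\geq0,
\end{align*}
vanishes at $0$ and has a positive derivative on $(0,\infty)$. By Theorem \ref{main}, $\sqrt n(Q-\xi_{1/2})$ is asymptotically normal.

\section{Preliminary Results}\label{sec:prelim}

We quote two facts from \citet[Theorems 17.2.1 and 18.5.4]{Ibra1971}.

\emph{Covariance inequality.} If $\zeta$ is $\mathcal F_1^k$-measurable, $\zeta'$ is $\mathcal F_{k+l}^\infty$-measurable and both are bounded, then
\begin{equation}\label{cov}
|\cov(\zeta,\zeta')|\leq4\alpha(l)\|\zeta\|_\infty\|\zeta'\|_\infty.
\end{equation}

\emph{Ibragimov's central limit theorem.} If $\sum_l\alpha(l)<\infty$ and $\phi$ is bounded and measurable, then $\tau^2=\var\phi(X_1)+2\sum_{j\geq1}\cov(\phi(X_1),\phi(X_{j+1}))$ converges absolutely, and $n^{-1/2}\sum_{i=1}^n(\phi(X_i)-\E\phi(X_1))$ converges in distribution to $N(0,\tau^2)$. (If $\tau=0$, the variance of this normalized sum tends to zero.)

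The first lemma concerns the linear part.

\begin{lemma}\label{linear}
We have $\sup_{n,t}\E W_n(t)^2<\infty$. If $H(t_n)\to H(t)$, then $\E(W_n(t_n)-W_n(t))^2\to0$.
\end{lemma}

\begin{proof}
Let $f$ be a kernel with $|f|\leq1$. Then $|\cov(\hat f(X_1),\hat f(X_{1+l}))|$ is at most $4\alpha(l)$ by \eqref{cov}, and at most $\E\hat f(X_1)^2\leq\theta(|f|)$ by the Cauchy-Schwarz inequality. Hence
\begin{align*}
n\,\E L_n(f)^2\leq2m^2\sum_{l=0}^\infty\min\{4\alpha(l),\theta(|f|)\}.
\end{align*}
For the first claim take $f=g_t$. For the second take $f=g_{t_n}-g_t$, for which $\theta(|f|)=|H(t_n)-H(t)|$, and use dominated convergence.
\end{proof}

The second lemma concerns the remainder of a step kernel.

\begin{lemma}\label{step}
If $f$ is a step kernel for a partition into $N$ cells and $|f|\leq1$, then $\E R_n(f)^2\leq CN/n^2$.
\end{lemma}

\begin{proof}
Choose a point $b_c$ in each cell $B_c$. Let $\psi(x,v)$ be bounded, measurable and constant in $x$ on each cell. Let $V$ be a vector of observations whose indices are all at least $i+l$, or all at most $i-l$. By \eqref{cov},
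\begin{equation}\label{peel}
\Big|\E\psi(X_i,V)-\E\int\psi(x,V)\,dF(x)\Big|=\Big|\sum_{c=1}^N\cov\big(1_{B_c}(X_i),\psi(b_c,V)\big)\Big|\leq4N\alpha(l)\|\psi\|_\infty.
\end{equation}

We have $R_n(f)=U_n(r)$ for the step kernel
\begin{align*}
r(x_1,\ldots,x_m)=f(x_1,\ldots,x_m)-\theta(f)-\sum_{j=1}^m\big(\hat f(x_j)-\theta(f)\big).
\end{align*}
It satisfies $|r|\leq2m+2$, and integrating any $m-1$ of its arguments with respect to $F$ gives zero. Writing $X_I=(X_i)_{i\in I}$,
\begin{align*}
\E R_n(f)^2=\binom nm^{-2}\sum_{I,I'}\E\big(r(X_I)r(X_{I'})\big),
\end{align*}
where $I$ and $I'$ run through the subsets of $\{1,\ldots,n\}$ of size $m$.

Fix $I,I'$ and list their elements, with multiplicity, as $j_1\leq\ldots\leq j_{2m}$. Let $j_{k+1}-j_k$ be a smallest gap between neighbours, and let $l$ be the minimum of the other gaps. Regard $r(X_I)r(X_{I'})$ as a function of $2m$ separate variables, $m$ in each factor, evaluated at $X_{j_1},\ldots,X_{j_{2m}}$. Using \eqref{peel}, integrate out the variables in positions $1,2,\ldots,k-1$ and then those in positions $2m,2m-1,\ldots,k+2$. Each index removed is the first or the last of those still present and has distance at least $l$ from them. Integration preserves the bound on the function and its constancy on cells, so each step costs at most $CN\alpha(l)$.

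Only two variables remain. One of the two factors $r$ has therefore been integrated in at least $m-1$ arguments, and the resulting function is zero. Thus
\begin{align*}
\big|\E\big(r(X_I)r(X_{I'})\big)\big|\leq CN\alpha(l).
\end{align*}

A given value of $l$ arises from at most $C(l+1)n^{2m-2}$ pairs $(I,I')$. Indeed, one gap equals $l$, another lies in $\{0,\ldots,l\}$, and $j_1$ and the remaining $2m-3$ gaps take at most $n$ values each. The positions of the two gaps and the division of the list into $I$ and $I'$ contribute a factor depending only on $m$. As $\binom nm\geq(n/m)^m$, we conclude that
\begin{equation*}
\E R_n(f)^2\leq\frac{CN}{n^2}\sum_{l=0}^\infty(l+1)\alpha(l).\qedhere
\end{equation*}
\end{proof}

\section{Proofs}\label{sec:proofs}

We start with the main theorem. Each proof uses only Section \ref{sec:prelim} and the results proved after it.

\begin{proof}[Proof of Theorem \ref{main}]
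Let $K(u)=\int_0^uJ(v)\,dv$. Choose continuity points $y_0<y_1$ of $H$ with $H(y_0)<u_0$ and $H(y_1)>u_1$. If a distribution function $G$ satisfies the same two inequalities, then $G^{-1}(u)=y_1-\int_{y_0}^{y_1}1_{[u\leq G(y)]}\,dy$ for $u\in[u_0,u_1]$, and so
\begin{align*}
\int_0^1G^{-1}(u)J(u)\,du=y_1K(1)-\int_{y_0}^{y_1}K(G(y))\,dy.
\end{align*}
By \eqref{decomp}, Lemma \ref{linear} and Corollary \ref{pointwise}, $H_n(y_j)\to H(y_j)$ in probability for $j=0,1$. Hence, with probability tending to one,
\begin{equation}\label{intpart}
\sqrt n\int_0^1\big(H_n^{-1}(u)-H^{-1}(u)\big)J(u)\,du=-\int_{y_0}^{y_1}\sqrt n\big(K(H_n(y))-K(H(y))\big)\,dy.
\end{equation}

Replace $H_n(y)$ on the right by $H(y)+n^{-1/2}W_n(y)$. The function $K$ is Lipschitz, and $\int_\R(H(y+\epsilon)-H(y-\epsilon))\,dy=2\epsilon$. By Corollary \ref{pointwise}, the mean absolute error of this replacement is thus at most
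\begin{align*}
\|J\|_\infty\sqrt n\int_{y_0}^{y_1}\E|R_n(g_y)|\,dy\leq\|J\|_\infty(y_1-y_0+2m)\sqrt n\,\epsilon_n\longrightarrow0.
\end{align*}
The integrand in \eqref{intpart} becomes $W_n(y)\big(J(H(y))+D_n(y)\big)$, where
\begin{align*}
D_n(y)=\int_0^1\Big(J\big(H(y)+vn^{-1/2}W_n(y)\big)-J(H(y))\Big)\,dv.
\end{align*}
On $(0,1)$ the measure $dH^{-1}$ is the image of Lebesgue measure under $H$, because $\{y:u\leq H(y)<u'\}=[H^{-1}(u),H^{-1}(u'))$. So $J$ is continuous at $H(y)$ for almost every $y$. For such $y$, Lemma \ref{linear} shows that $D_n(y)\to0$ in probability. Since $D_n$ is uniformly bounded, the Cauchy-Schwarz inequality, Lemma \ref{linear} and dominated convergence give
\begin{align*}
\int_{y_0}^{y_1}\E|W_n(y)D_n(y)|\,dy\leq C\int_{y_0}^{y_1}\big(\E D_n(y)^2\big)^{1/2}\,dy\longrightarrow0.
\end{align*}

For the quantile terms we use Theorem \ref{bahad} and \eqref{decomp}. As $H$ is differentiable at $\xi_{p_i}$, Corollary \ref{pointwise} gives $\E|R_n(g_{\xi_{p_i}})|=O(\epsilon_n)$. Altogether,
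\begin{align*}
\sqrt n\,(T(H_n)-T(H))&=-\int_{y_0}^{y_1}W_n(y)J(H(y))\,dy-\sum_{i=1}^d\frac{a_iW_n(\xi_{p_i})}{h_F(\xi_{p_i})}+o_p(1)\\
&=\sqrt n\,L_n(A)+o_p(1).
\end{align*}
The last step uses Fubini's theorem and the fact that $J(H(y))=0$ outside $[y_0,y_1]$. This fact also shows that $A$ is bounded. Ibragimov's central limit theorem with $\phi=m\hat A$ finishes the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{bahad}]
Write $c=h_F(\xi_p)$ and $Z_n=-W_n(\xi_p)/c$, and note that $H(\xi_p)=p$. Fix $s\in\R$ and put $t_n=\xi_p+s/\sqrt n$. By differentiability, $H(t_n)$ and $H(t_n\pm\epsilon_n)$ are all of the form $p+cs/\sqrt n+o(n^{-1/2})$. Therefore $\sqrt n\,R_n(g_{t_n})=o_p(1)$ by Corollary \ref{pointwise}, and $W_n(t_n)-W_n(\xi_p)=o_p(1)$ by Lemma \ref{linear}. Now \eqref{decomp} yields
\begin{equation}\label{local}
G_n(s):=\frac{\sqrt n}{c}\big(H_n(\xi_p+s/\sqrt n)-p\big)=s-Z_n+o_p(1).
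\end{equation}
Moreover, $G_n(s)\geq0$ if and only if $\sqrt n(\hat\xi_p-\xi_p)\leq s$.

Fix $\eta,M>0$. With probability tending to one, $|G_n(s)-s+Z_n|<\eta$ holds at all the finitely many $s\in\eta\mathbb Z$ with $|s|\leq M+2\eta$. Suppose that this holds and that $|Z_n|\leq M$. Choose $s',s''\in\eta\mathbb Z$ with $s'\in[Z_n-2\eta,Z_n-\eta]$ and $s''\in[Z_n+\eta,Z_n+2\eta]$. Then $G_n(s')<0<G_n(s'')$, so $s'<\sqrt n(\hat\xi_p-\xi_p)\leq s''$. Consequently
\begin{align*}
\limsup_{n\to\infty}\Prob\big(|\sqrt n(\hat\xi_p-\xi_p)-Z_n|>2\eta\big)\leq M^{-2}\sup_n\E Z_n^2.
\end{align*}
By Lemma \ref{linear} the right side tends to zero as $M\to\infty$. Finally, \eqref{local} with $s=0$ gives $Z_n=\sqrt n\,(p-H_n(\xi_p))/c+o_p(1)$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{pointwise}]
Since $\E|X_1|<\infty$, we have $\sqrt n\,\Prob(|X_1|>\eta^2\sqrt n)\to0$ for each $\eta>0$. If $\eta_n>0$ tends to zero slowly enough, then $M_n=\eta_n^2\sqrt n$ therefore satisfies $\Prob(|X_1|>M_n)=o(n^{-1/2})$. Divide $[-M_n,M_n]$ into $\lceil2\eta_nn\rceil$ intervals of length at most $\eta_n/\sqrt n$, and take its complement as one more cell. This partition has $N=o(n)$ cells.

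On each box inside $[-M_n,M_n]^m$ the kernel $h$ varies by at most $\delta_n=\Lambda\eta_n/\sqrt n$. If $g_t$ is not constant on such a box, then $t-\delta_n<h\leq t+\delta_n$ throughout the box. Hence
\begin{align*}
\theta(\overline{g_t}-\underline{g_t})\leq m\,\Prob(|X_1|>M_n)+H(t+\delta_n)-H(t-\delta_n).
\end{align*}
Theorem \ref{remainder} gives the claim with $\epsilon_n=C\sqrt N/n+m^2\,\Prob(|X_1|>M_n)+\delta_n$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{remainder}]
For a bounded kernel $w\geq0$ put $S_n(w)=\frac mn\sum_{i=1}^n\hat w(X_i)$. Then
\begin{align*}
R_n(w)=U_n(w)+(m-1)\theta(w)-S_n(w)\geq-S_n(w).
\end{align*}
Apply this to $f-\underline f$ and to $\overline f-f$. Both lie between $0$ and $\overline f-\underline f$, so
\begin{align*}
R_n(\underline f)-S_n(\overline f-\underline f)\leq R_n(f)\leq R_n(\overline f)+S_n(\overline f-\underline f).
\end{align*}
Since $\E S_n(w)=m\,\theta(w)$, it follows that
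\begin{align*}
\E|R_n(f)|\leq\E|R_n(\underline f)|+\E|R_n(\overline f)|+m\,\theta(\overline f-\underline f).
\end{align*}
By Lemma \ref{step}, the first two terms are at most $C\sqrt N/n$.
\end{proof}

\end{document}
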